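# A Kirszbraun-Type Theorem With Nearly Sharp Logarithmic Loss for Weakly Monotone Lipschitz-Type Bifunctions, With Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Popov's subgradient extragradient method sees a bifunction $f$ only through its convex sections $f(a,\cdot)$ at the iterates, yet it is analysed under a Lipschitz-type condition on the whole Hilbert space. We ask whether sections that satisfy this condition among themselves always come from a global bifunction that satisfies it. For variational inequalities, Kirszbraun's theorem says yes, with the same constant. We answer the question for weakly monotone Lipschitz-type bifunctions with continuous convex sections. Sections given on a set of finite doubling dimension $D$ extend within this class, and the constant grows by a factor $O(\log(2+D))$. Up to absolute constants, the worst factor in $\mathbb R^n$ lies between $\log n/\log\log n$ and $\log n$. In infinite dimensions, a strongly monotone family may have no extension in the class. Without weak monotonicity, the factor is unbounded already for two strongly pseudomonotone sections on the real line.

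**Keywords.** Equilibrium problem; Lipschitz-type condition; Subgradient extragradient method; Kirszbraun's theorem

**MSC.** 47H05; 54C20; 65K15; 90C33

## 1. Introduction

Throughout, $\mathbb H$ is a real Hilbert space. Following [5], a bifunction $f$ is called, on a set $S\subset\mathbb H$:

(i) *monotone* if $f(a,b)+f(b,a)\le0$;

(ii) *strongly monotone* if $f(a,b)+f(b,a)\le-\gamma\|a-b\|^2$;

(iii) *weakly monotone* if $f(a,b)+f(b,a)\le\gamma\|a-b\|^2$;

(iv) *strongly pseudomonotone* if $f(a,b)\ge0$ implies $f(b,a)\le-\gamma\|a-b\|^2$.

Here $a,b$ range over $S$, and $\gamma>0$ is fixed. The equilibrium problem on a closed convex set $\mathbb C$ asks for $p^*\in\mathbb C$ with $f(p^*,y)\ge0$ for all $y\in\mathbb C$. Extragradient methods for it rest on Mastroeni's *Lipschitz-type condition* [13],
$$f(a,z)\le f(a,b)+f(b,z)+c_1\|a-b\|^2+c_2\|b-z\|^2.\tag{1}$$

Building on Hieu's method [8], Wairojjana, ur Rehman, Pakkaranang and Khanpanuk [17] studied the iteration
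$$\begin{cases}
w_k=x_k+\vartheta_k(x_k-x_{k-1}),\\
y_k=\arg\min_{y\in\mathbb C}\{\lambda_kf(y_{k-1},y)+\tfrac12\|w_k-y\|^2\},\\
z_k=\arg\min_{y\in H_k}\{\lambda_kf(y_k,y)+\tfrac12\|w_k-y\|^2\},\\
x_{k+1}=(1-\beta_k)w_k+\beta_kz_k,
\end{cases}\tag{2}$$
where the half-space $H_k$ is built from a subgradient of $f(y_{k-1},\cdot)$. Each step uses one new section $f(y_k,\cdot)$, and the half-space step evaluates it outside $\mathbb C$. The method therefore sees $f$ on $S\times\mathbb H$, where $S=\{y_k\}$. However, [17] assumes (1) for all triples in $\mathbb H$. This suggests a question.

> If convex sections $f(a,\cdot)$, $a\in S$, satisfy (1) for $a,b\in S$ and $z\in\mathbb H$, are they sections of a bifunction that is convex in its second variable and satisfies (1) everywhere? How much must the constants grow?

Interpolation questions of this kind underlie the worst-case analysis of first-order methods [16]. We have not found this one in the literature. The closest results are the following. Affine sections are covered by Kirszbraun's theorem [11], and $C^{1,1}$ jets by the theorem of Wells and Le Gruyer (see [3, 18]); both are dimension-free. Lipschitz maps into Banach spaces extend with loss $O(n)$ from subsets of $\mathbb R^n$ [9], and with loss $O(D)$ from spaces of doubling dimension $D$ [12].

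We show that convex sections behave differently. Some monotonicity is needed (Example 5.1), so we work with weak monotonicity. It holds for monotone bifunctions, for Lipschitz variational inequalities, and for the Nash–Cournot bifunction $\langle Px+Qy+q,y-x\rangle$ of [17]. Within this class the optimal loss is $(\log n)^{1+o(1)}$ in $\mathbb R^n$, and $(\log\log N)^{1+o(1)}$ for $N$ sections in Hilbert space. No smoothness or bound on the slopes of the sections is assumed.

Section 2 collects the tools. Section 3 proves the extension theorem and the lower bound. Section 4 applies the results to variational inequalities and to (2), and Section 5 illustrates the role of weak monotonicity.

## 2. Preliminaries

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants only. The letters $A,A_1,A_2,A_3$ denote absolute constants, and $\log$ is the natural logarithm.

A function $g$ on a convex set is *$M$-semiconvex* if $g+M\|\cdot\|^2$ is convex. Finite maxima preserve this property. A function with $M$-Lipschitz gradient is $M$-semiconvex, and $-\operatorname{dist}(\cdot,U)^2$ is $1$-semiconvex for every nonempty $U$.

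A set is *$r$-separated* if its distinct points are at distance at least $r$. The *doubling dimension* of $S$ is $\log_2M$, where $M$ is the least integer such that, for all $r$, every subset of $S$ of diameter at most $r$ is covered by $M$ sets of diameter at most $r/2$. It is $O(n)$ for subsets of an $n$-dimensional affine space, and at most $\log_2N$ for $N$ points. If it is finite, bounded subsets of $S$ are totally bounded.

**Lemma 2.1** (Kirszbraun–Valentine; see [11]). *An $M$-Lipschitz map from a subset of $\mathbb H$ into $\mathbb H$ has an $M$-Lipschitz extension to $\mathbb H$.*

**Lemma 2.2** ([18]; [3, Theorem 3.4]). *Let $Y\subset\mathbb H$. Let $W:Y\to\mathbb H$ be $M$-Lipschitz, and let $w:Y\to\mathbb R$ satisfy*
$$|w(y)-w(x)-\langle W(x),y-x\rangle|\le M\|x-y\|^2,\qquad x,y\in Y.$$
*Then there is $u:\mathbb H\to\mathbb R$ with $5M$-Lipschitz gradient such that $u=w$ and $\nabla u=W$ on $Y$.*

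**Lemma 2.3** ([7]). *If finitely many real convex functions on a vector space are never simultaneously negative, then some convex combination of them is nonnegative everywhere.*

## 3. Main Results

We take $c_1=c_2=c$ in (1).

**Assumption 1.** Let $\emptyset\ne S\subset\mathbb H$ and $c>0$. We call $f:S\times\mathbb H\to\mathbb R$ *$c$-admissible* if, for all $a,b\in S$ and $z\in\mathbb H$:

(A1) $f(a,a)=0$, and $f(a,\cdot)$ is convex and continuous;

(A2) $f(a,z)\le f(a,b)+f(b,z)+c\|a-b\|^2+c\|b-z\|^2$;

(A3) $f(a,b)+f(b,a)\le2c\|a-b\|^2$.

An *extension* of $f$ is a bifunction on $\mathbb H\times\mathbb H$ that agrees with $f$ on $S\times\mathbb H$.

Taking $z=a$ in (A2) gives $f(a,b)+f(b,a)\ge-2c\|a-b\|^2$. Exchanging $a$ and $b$ in (A2) and using (A3) gives
$$|f(a,b)+f(b,z)-f(a,z)|\le5c\,(\|a-b\|^2+\|b-z\|^2).\tag{3}$$

### 3.1 The extension theorem

We first approximate $f$ over a bounded range of scales. The use of Markov chains in extension problems goes back to Ball [4], and the variance estimate below is of Kipnis–Varadhan type [10].

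**Lemma 3.1.** *Let $f$ be $1$-admissible. Let $X\subset S$ be finite, nonempty and $r$-separated, with diameter at most $Rr$, where $R\ge2$. Then there are $h:X\to\mathbb R$ and an $O(\log R)$-Lipschitz map $F:X\to\mathbb H$ such that*
$$e(a,b):=f(a,b)-h(b)+h(a)-\langle F(a),b-a\rangle$$
*satisfies $|e(a,b)|\lesssim(\log R)\|a-b\|^2$ on $X\times X$.*

*Proof.* Assume $|X|\ge2$. Put $j=\lceil2\log_2R\rceil$ and $L=320j+21$. For $a\ne b$, consider the convex function
$$J_{ab}(h,F)=e(a,b)+L^{-1}\|F(a)-F(b)\|^2-L\|a-b\|^2.$$
We claim that all the $J_{ab}$ can be made negative at once.

Suppose not. Lemma 2.3 gives weights $w_{ab}\ge0$, $a\ne b$, of total mass $1/2$, with $\sum w_{ab}J_{ab}\ge0$ everywhere. Varying $h$ shows that $\sum_{b\ne a}w_{ab}=\sum_{b\ne a}w_{ba}$. Call this number $w_{aa}$. Then $w$ is the law of $(Z_0,Z_1)$ for a stationary Markov chain $(Z_t)$ in $X$. Set
$$\mu_t=\mathbf Ef(Z_0,Z_t),\qquad\sigma_t=\mathbf E\|Z_t-Z_0\|^2,$$
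$$\beta(F)=\mathbf E\langle F(Z_0),Z_1-Z_0\rangle,\qquad\mathcal E(F)=\mathbf E\|F(Z_1)-F(Z_0)\|^2.$$
We have $\mu_1-\beta(F)+L^{-1}\mathcal E(F)\ge L\sigma_1$ for every $F$. Taking $F=0$, and then all real multiples of a given $F$, yields
$$\mu_1\ge Lr^2/2,\qquad\beta(F)^2\le4\mu_1\mathcal E(F)/L.\tag{4}$$

Define $F_k$ by $F_k(Z_k)=\mathbf E[Z_0\mid Z_k]$. Stationarity and the Markov property give
$$\sigma_t=2\,\mathbf E\langle Z_0,Z_0-Z_t\rangle=-2\sum_{k<t}\beta(F_k),$$
and also $F_{k+1}(Z_{k+1})=\mathbf E[F_k(Z_k)\mid Z_{k+1}]$.

Given $Z_{k+1}$, the event $Z_k=Z_{k+1}$ has probability $1/2$. A variance is half the mean squared distance between two independent copies, so
$$\tfrac14\mathcal E(F_k)\le\mathbf E\operatorname{Var}(F_k(Z_k)\mid Z_{k+1})=\mathbf E\|F_k(Z_k)\|^2-\mathbf E\|F_{k+1}(Z_{k+1})\|^2.$$
Summing gives $\sum_{k<t}\mathcal E(F_k)\le4\,\mathbf E\operatorname{Var}(Z_0\mid Z_t)\le4\sigma_t$. By Cauchy–Schwarz and (4), $\sigma_t^2\le64t\mu_1\sigma_t/L$. Hence $\sigma_t\le64t\mu_1/L$.

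Inequality (3) gives $2\mu_t-\mu_{2t}\le10\sigma_t$, and therefore
$$\frac{\mu_t}{t}\le\frac{\mu_{2t}}{2t}+\frac{320\mu_1}{L}.\tag{5}$$
For a fixed $o\in X$, it also gives $f(a,b)\le f(o,b)-f(o,a)+10R^2r^2$. Thus $\mu_t\le10R^2r^2\le20R^2\mu_1/L$ for all $t$. Applying (5) for $t=1,2,4,\dots,2^{j-1}$, we obtain $\mu_1\le(320j+20)\mu_1/L$. This contradicts $\mu_1>0$ and proves the claim.

Now take $(h,F)$ with all $J_{ab}<0$, and put $\tau=\|F(a)-F(b)\|/\|a-b\|$. We have
$$e(a,b)+e(b,a)\ge-(2+\tau)\|a-b\|^2.$$
So $J_{ab}+J_{ba}<0$ implies $2\tau^2/L<\tau+2L+2$, whence $\tau\le2L$. Both $e(a,b)$ and $e(b,a)$ are below $L\|a-b\|^2$, so the last display gives $|e(a,b)|\le4L\|a-b\|^2$. ∎

**Lemma 3.2.** *In the setting of Lemma 3.1, put $L=\log R$. There are a continuous $O(L)$-semiconvex $g:\mathbb H\to\mathbb R$ and an $O(L)$-Lipschitz $F:\mathbb H\to\mathbb H$ such that, for $b\in X$ and $x,z\in\mathbb H$,*
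$$|f(b,z)-f(b,x)-g(z)+g(x)-\langle F(x),z-x\rangle|\lesssim L(\|x-b\|^2+\|z-x\|^2).$$

*Proof.* Take $h,F$ from Lemma 3.1 and extend $F$ by Lemma 2.1. The functions
$$q_b(z)=h(b)+f(b,z)-\langle F(b),z-b\rangle$$
are convex, and
$$q_a(z)-q_b(z)=e(a,b)+[f(a,z)-f(a,b)-f(b,z)]+\langle F(b)-F(a),z-b\rangle.$$
Hence $|q_a(z)-q_b(z)|\le AL(\|z-a\|^2+\|z-b\|^2)$. The function
$$g(z)=\max_{a\in X}\{q_a(z)-AL\|z-a\|^2\}$$
is $AL$-semiconvex and satisfies $|g(z)-q_b(z)|\le AL\|z-b\|^2$ for every $b\in X$. Apply this at $z$ and at $x$, and use $\|F(x)-F(b)\|\lesssim L\|x-b\|$. ∎

**Theorem 3.3.** *Let $S\subset\mathbb H$ have finite doubling dimension $D$. Every $c$-admissible $f:S\times\mathbb H\to\mathbb R$ has a $K$-admissible extension with $K\lesssim c\log(2+D)$.*

*Proof.* Normalize $c=1$.

**Step 1: a rough extension.** We may assume that $S$ is closed. Indeed, for $x\in\overline S\setminus S$ choose $a_k\to x$ in $S$. Comparison with one fixed section through (3) shows that the convex functions $f(a_k,\cdot)$ are locally uniformly bounded, hence locally equi-Lipschitz. Define $f(x,\cdot)$ as their limit along a fixed free ultrafilter. Conditions (A1)–(A3) pass to the limit, and $D$ at most doubles.

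Bounded closed subsets of $S$ are now compact. For $x\in\mathbb H$ choose a nearest point $\bar x\in S$, and put
$$d(x)=\|x-\bar x\|,\qquad f_0(x,z)=f(\bar x,z)-f(\bar x,x).$$
Two applications of (3) give, for $b\in S$,
$$|f_0(x,z)-f(b,z)+f(b,x)|\lesssim\|x-b\|^2+\|z-x\|^2.\tag{6}$$
In particular,
$$|f_0(x,y)+f_0(y,z)-f_0(x,z)|\lesssim d(x)^2+\|x-y\|^2+\|y-z\|^2.\tag{7}$$
The remaining steps remove the term $d(x)^2$.

Put $\Omega=\mathbb H\setminus S$, $p=\lceil D\rceil+6$ and $L=\log(10p)$. For $x_0\in\Omega$, write $\rho=d(x_0)$, and let $B=B_{x_0}$ be the open ball of radius $\rho/2$ about $x_0$. On $B$ we have $\rho/2<d<3\rho/2$.

**Step 2: a partition of unity.** Let $k\in\mathbb Z$ and $r=2^k$. Lemma 2.2 gives a function $\theta_k$ equal to $1$ on $\{d\le r\}$ and to $0$ on $\{d\ge2r\}$, whose gradient vanishes on both sets and is $5r^{-2}$-Lipschitz. Consequently $|\theta_k|\lesssim1$ and $\|\nabla\theta_k\|\lesssim1/r$. The functions $\chi_k=\theta_k-\theta_{k-1}$ sum to $1$ on $\Omega$, and $\chi_k$ vanishes unless $r/2<d<2r$.

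Let $S_k$ be a maximal $pr$-separated subset of $S$. For $a\in S_k$ define, on $\{d<pr\}$,
$$t_a(x)=\Big(1-\frac{\|x-a\|^2}{(4pr)^2}\Big)_+,\qquad\psi_{k,a}=\frac{t_a^p}{\sum_{b\in S_k}t_b^p}.$$
At each point some $t_a$ is at least $3/4$, and at most $2^{4D}$ of them are nonzero. Hölder's inequality therefore gives
$$\sum_at_a^{p-2}\le2^{8D/p}\Big(\sum_at_a^p\Big)^{1-2/p}\lesssim\sum_at_a^p.$$
Also $\|\nabla t_a^p\|\le t_a^{p-2}/r$ and $\|\nabla^2t_a^p\|\le t_a^{p-2}/r^2$. By the quotient rule,
$$\sum_a\|\nabla\psi_{k,a}\|\lesssim1/r,\qquad\sum_a\|\nabla^2\psi_{k,a}\|\lesssim1/r^2.$$

For $i=(k,a)$, put $r_i=2^k$ and $\varphi_i=\chi_k\psi_{k,a}$, extended by zero. This function vanishes outside
$$U_i=\{x:r_i/2\le d(x)\le2r_i,\ \|x-a\|\le4pr_i\}.$$
Discard the indices with $U_i$ empty. We have $\sum_i\varphi_i=1$ on $\Omega$, so the $U_i$ cover $\Omega$.

On $B$, only scales with $\rho/4<2^k<3\rho$ contribute, and for these $B\subset\{d<p2^k\}$. Hence, for $x,y\in B$,
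$$\sum_i|\varphi_i(x)|\lesssim1,\quad\sum_i\|\nabla\varphi_i(x)\|\lesssim\frac1\rho,\quad\sum_i\|\nabla\varphi_i(x)-\nabla\varphi_i(y)\|\lesssim\frac{\|x-y\|}{\rho^2}.\tag{8}$$

**Step 3: local models.** For $i=(k,a)$, let $X_i$ be a maximal $r_i$-separated subset of $\{b\in S:\|b-a\|\le5pr_i\}$. It is finite, and Lemma 3.2 with $R=10p$ provides $g_i$ and $F_i$. Each point of
$$W_i=\{x:\operatorname{dist}(x,U_i)\le5r_i\}$$
lies within $8r_i$ of $X_i$. By (6), for $x\in W_i$ and $z\in\mathbb H$,
$$|f_0(x,z)-g_i(z)+g_i(x)-\langle F_i(x),z-x\rangle|\lesssim L(r_i^2+\|z-x\|^2).\tag{9}$$

Suppose $W_i\cap W_j\ne\emptyset$, and put $r=\max\{r_i,r_j\}$. Subtract the two instances of (9). On a maximal $r$-separated subset of $W_i\cap W_j$, the pair $(g_i-g_j,\ F_j-F_i)$ then satisfies Lemma 2.2 with $M\lesssim L$. We obtain $u_{ij}$ with $O(L)$-Lipschitz gradient. Comparing Taylor expansions at a nearby point of that subset gives
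$$|u_{ij}-g_i+g_j|\lesssim Lr^2,\qquad\|\nabla u_{ij}+F_i-F_j\|\lesssim Lr\qquad\text{on }W_i\cap W_j.\tag{10}$$
Set $u_{ij}=0$ for all other pairs, and define $v_i=\sum_l\varphi_lu_{il}$ on $\Omega$.

Let $I$ be the set of indices $i$ such that $\operatorname{dist}(x,U_i)<r_i/4$ for some $x\in B$. It is finite. For $i\in I$ we have $2\rho/9<r_i<6\rho$ and $B\subset W_i$. For $i,j\in I$, on $B$,
$$v_i-v_j-u_{ij}=\sum_{l\in I}\varphi_l\,(u_{il}-u_{jl}-u_{ij}).$$
By (10), each bracket is $O(L\rho^2)$, and its gradient is $O(L\rho)$ and $O(L)$-Lipschitz. By (8), the sum has the same three properties. Thus, on $B$,
$$\begin{gathered}
|(g_i-v_i)-(g_j-v_j)|\lesssim L\rho^2,\\
\|(F_i+\nabla v_i)-(F_j+\nabla v_j)\|\lesssim L\rho,\qquad\operatorname{Lip}\nabla(v_i-v_j)\lesssim L.
\end{gathered}\tag{11}$$

**Step 4: gluing.** We glue the potentials by a maximum and the operators by an average. On $\Omega$, set
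$$G(x)=\max_{j:\ \operatorname{dist}(x,U_j)<r_j/4}\big\{g_j(x)-v_j(x)-A_1L\operatorname{dist}(x,U_j)^2\big\},$$
$$F=\sum_j\varphi_j(F_j+\nabla v_j).$$
Choose $A_1$ so that $A_1L(\rho/18)^2$ exceeds the first bound in (11). For $x\in B$, an index $j\in I$ with $\operatorname{dist}(x,U_j)\ge r_j/4$ then gives a smaller value than any index $i$ with $x\in U_i$. So throughout $B$ the maximum may be taken over all of $I$.

Choose $i=i(x_0)$ with $x_0\in U_i$, and put $\hat G=G+v_i$ and $\hat F=F-\nabla v_i$. On $B$,
$$\hat G=\max_{j\in I}\{g_j+(v_i-v_j)-A_1L\operatorname{dist}(\cdot,U_j)^2\},$$
$$\hat F-F_i=\sum_{j\in I}\varphi_j\,[(F_j+\nabla v_j)-(F_i+\nabla v_i)].$$
By (8) and (11), $\hat G$ is continuous and $O(L)$-semiconvex on $B$, the map $\hat F$ is $O(L)$-Lipschitz there, and
$$|\hat G-g_i|\lesssim L\rho^2,\qquad\|\hat F-F_i\|\lesssim L\rho.\tag{12}$$

Define $\omega_{x_0}(y,z)=\hat G(z)-\hat G(y)+\langle\hat F(y),z-y\rangle$ on $B\times B$. For $x,y,z\in B$,
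$$|\omega_{x_0}(x,y)+\omega_{x_0}(y,z)-\omega_{x_0}(x,z)|\lesssim L\|x-y\|\,\|y-z\|.\tag{13}$$
If $y\in B$, then $i(y)\in I$. The difference $\omega_y(y,z)-\omega_{x_0}(y,z)$ is the first-order Taylor remainder of $v_{i(y)}-v_i$ at $y$. By (11),
$$|\omega_y(y,z)-\omega_{x_0}(y,z)|\lesssim L\|y-z\|^2,\qquad z\in B\cap B_y.\tag{14}$$

**Step 5: the extension.** Let $x\in\Omega$ and $\rho=d(x)$. For a suitable $A_2$, the function
$$s_x(z)=\omega_x(x,z)+A_2L\|z-x\|^2$$
is convex on $B_x$ and vanishes at $x$. By (9) and (12), $|s_x-f_0(x,\cdot)|\le A_3L\rho^2$ on $B_x$. The function
$$s'_x(z)=f_0(x,z)+A_3L(64\|z-x\|^2-2\rho^2)$$
is convex on $\mathbb H$. We have $s'_x\le s_x$ when $\|z-x\|\le\rho/8$, and $s'_x>s_x$ when $\rho/4\le\|z-x\|<\rho/2$.

Let $\tilde f(x,\cdot)$ equal $\max\{s_x,s'_x\}$ on $B_x$ and $s'_x$ elsewhere. It is continuous and locally convex, hence convex. For $x\in S$, let $\tilde f(x,\cdot)=f(x,\cdot)$. Then (A1) holds on $\mathbb H$, and
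$$|\tilde f(x,z)-f_0(x,z)|\lesssim L(d(x)^2+\|z-x\|^2).\tag{15}$$

Given $x,y,z$, put $\delta=\max\{\|x-y\|,\|y-z\|\}$. We claim that
$$|\tilde f(x,y)+\tilde f(y,z)-\tilde f(x,z)|\lesssim L\delta^2.$$
If $d(x)\le20\delta$, this follows from (7) and (15). Otherwise the three values are $s_x(y)$, $s_y(z)$ and $s_x(z)$, and it follows from (13) and (14) with $x_0=x$. The claim gives (A2), and its case $z=x$ gives (A3). ∎

### 3.2 The lower bound

The example combines known devices: locally sparse random graphs [1], turn counting as in Brooks's quasimorphisms [6], homology covers embedded in Hilbert space [2], and Ribe's function $s\log|s|$ [14].

The *cycle rank* of a graph is the number of its edges outside a spanning forest.

**Lemma 3.4.** *For each large even $\nu$ there is a connected graph $\mathcal G$ with at most $2\nu$ edges, all degrees in $\{2,3\}$, and girth at least $\ell=\frac14\log\nu$, such that:*

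(i) *at least half of its directed edges start at vertices of degree $3$;*

(ii) *every subgraph with $k\le\sqrt\nu$ edges has cycle rank at most $22k/\log\nu$.*

*Proof.* Give each of $\nu$ vertices three half-edges, and pair the half-edges uniformly at random.

For $t\le\sqrt\nu$, put $j=\lceil t+18t/\log\nu\rceil$. If $2j>3t$, no $t$ vertices span $j$ edges. Otherwise, the probability that some $t$ vertices span at least $j$ edges is at most
$$(3\nu/t)^t\,8^t\,(3t)^j(2\nu)^{-j}=36^t\Big(\frac{3t}{2\nu}\Big)^{j-t}\le36^t\nu^{-(j-t)/3}\le(36\,\mathrm e^{-6})^t.$$
The sum over $t$ is less than $1/10$.

The expected number of cycles of length $k<\ell$ is at most $(6\nu)^k(2\nu)^{-k}=3^k$. So some pairing has no dense vertex set as above and at most $\nu^{1/3}$ cycles shorter than $\ell$. Subdivide one edge of each such cycle by $\lceil\ell\rceil$ new vertices. This adds at most $\nu/2$ vertices and gives the required girth. Some component satisfies (i); call it $\mathcal G$.

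For (ii), deleting vertices of degree at most one preserves the cycle rank, so assume there are none. The subgraph then subdivides a subgraph of the original multigraph with $t_0$ vertices and $k_0$ edges, where $t_0\le k_0\le k$. We have $k_0-t_0\le18k/\log\nu$, and there are at most $k/\ell$ components. The cycle rank is $k_0-t_0$ plus the number of components. ∎

Fix a cyclic order of the edges at each vertex of $\mathcal G$. A non-backtracking passage through a vertex of degree $3$ counts $+1$ if its exit edge follows its entry edge, and $-1$ otherwise. A passage through a vertex of degree $2$ counts $0$.

The *turning number* $\operatorname{tn}$ of a simple directed path is the sum of these counts over its interior vertices. For a simple directed cycle, we sum over all its vertices. Reversal changes the sign. Paths and cycles also define integer $1$-chains, with the usual boundary operator $\partial$.

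**Lemma 3.5.** *Consider a family of simple directed cycles and at most three simple directed paths in $\mathcal G$, of total length $\Lambda\le\sqrt\nu$. If their chains sum to zero, then*
$$\Big|\sum\operatorname{tn}\Big|\le9+66\Lambda/\log\nu.$$

*Proof.* Let $w_e$ count the traversals of the edge $e$ in either direction. Build a spanning forest of the traversed edges greedily, in order of decreasing $w_e$. Let $Q$ be the set of rejected edges. For each integer $\lambda\ge1$, the number of edges of $Q$ with $w_e\ge\lambda$ is the cycle rank of $\{e:w_e\ge\lambda\}$. Summing Lemma 3.4(ii) over $\lambda$ gives
$$\sum_{e\in Q}w_e\le22\Lambda/\log\nu.$$

Cut each edge of $Q$ at its midpoint, creating two leaves. The result is a forest, and the family splits into at most $3+22\Lambda/\log\nu$ paths in it. Their chains still sum to zero, so each vertex occurs equally often as a start and as an end.

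Choose a root $o$ in each tree, and write $[x,y]$ for the tree path from $x$ to $y$. Then
$$|\operatorname{tn}[x,y]-\operatorname{tn}[o,y]+\operatorname{tn}[o,x]|\le3,$$
because all passages cancel except those at the vertex where the three paths meet. Sum this inequality over the pieces; the terms involving $o$ cancel. ∎

**Theorem 3.6.** *There is an absolute constant $c_0$ with the following property. For every large even $\nu$ and every $n\ge4\nu$, there are a set $S\subset\mathbb R^n$ with $|S|\le(\nu+1)^{2\nu}$ and a $c_0$-admissible $f:S\times\mathbb R^n\to\mathbb R$ such that:*

(i) *the sections are smooth, and $f(a,b)+f(b,a)=-2\|a-b\|^2$ on $S$;*

(ii) *every $K$-admissible extension satisfies $K\gtrsim\log\nu/\log\log\nu$.*

*Proof.* **Step 1: the point set.** Put $q=\nu+1$ and $T=\sqrt\nu/3$. Orient the edges of $\mathcal G$ and fix a vertex $v_0$. Let $V$ be the set of $1$-chains $x$ with coefficients in $\mathbb Z/q\mathbb Z$ such that $\partial x=v(x)-v_0$ for some vertex $v(x)$. Join $x$ to $x+e$ for each directed edge $e$ leaving $v(x)$. This makes $V$ a finite cover of $\mathcal G$, with $|V|\le q^{2\nu}$.

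Embed $V$ in $\mathbb R^n$ by replacing each coefficient $j$ with
$$\tfrac q4\big(\cos(2\pi j/q),\ \sin(2\pi j/q)\big).$$
For $x,y\in V$, let $u_{xy}$ be the integer chain congruent to the chain $y-x$ whose coefficients lie in $(-q/2,q/2)$. The Euclidean distance satisfies
$$\|u_{xy}\|_1\le\|u_{xy}\|_2^2\le\|x-y\|^2\le3\|u_{xy}\|_2^2.\tag{16}$$
Let $S$ be a maximal $\sqrt{\log\nu}$-separated subset of $V$.

**Step 2: a nearly additive function.** If $\|u_{xy}\|_1>T$, put $\Phi(x,y)=0$.

Otherwise, $\partial u_{xy}=v(y)-v(x)$ holds over the integers, since $2T+1<q$. By flow decomposition, $u_{xy}$ is a sum of simple directed cycles and at most one simple directed path, of total length $\|u_{xy}\|_1$. Fix one such decomposition, and use its reversal for $(y,x)$. Let $s(x,y)$ be the sum of its turning numbers, and put
$$\Phi(x,y)=s(x,y)\log\frac{T}{|s(x,y)|},$$
with value $0$ when $s(x,y)=0$. Then $\Phi$ is antisymmetric and $|\Phi|\le T$. We claim that, on $V$,
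$$|\Phi(x,y)+\Phi(y,z)+\Phi(z,x)|\lesssim\log\nu+\|x-y\|^2+\|y-z\|^2.\tag{17}$$

If one of $u_{xy},u_{yz},u_{zx}$ has $\ell_1$-norm above $T$, this follows from (16) and $|\Phi|\le T$. Otherwise their total length $\Lambda$ is at most $3T<q$, so they sum to zero over the integers. Assume $\Lambda\ge1$, and let $s_1,s_2,s_3$ be the three values of $s$. The sum in (17) equals
$$(s_1+s_2+s_3)\log\frac T\Lambda-\sum_{i=1}^3s_i\log\frac{|s_i|}\Lambda.$$
The first term is $O(\log\nu+\Lambda)$ by Lemma 3.5. The second is $O(\Lambda)$ because $|s_i|\le\Lambda$. Now (16) proves (17). For triples in $S$, separation allows us to drop the term $\log\nu$ from (17).

**Step 3: convex sections.** Take a positive integer $p\ge\log_2|S|$. For $e\in S$, use Shepard's weights [15],
$$\eta_e(z)=\frac{\prod_{b\in S\setminus\{e\}}\|z-b\|^{2p}}{\sum_{e'\in S}\prod_{b\in S\setminus\{e'\}}\|z-b\|^{2p}}.$$
They are smooth and nonnegative, they sum to $1$, and $\eta_e(e)=1$. Their gradients and Hessians tend to zero at infinity. Hölder's inequality, applied to the numbers $\|z-e\|^{-2}$, gives
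$$\sum_e\eta_e(z)\|z-e\|^2\le2\operatorname{dist}(z,S)^2.$$
Put $\Phi_a(z)=\sum_e\eta_e(z)\Phi(a,e)$. By (17), for $a,b\in S$,
$$|\Phi_a(z)-\Phi_a(b)-\Phi_b(z)|\lesssim\|a-b\|^2+\sum_e\eta_e(z)\|b-e\|^2\lesssim\|a-b\|^2+\|b-z\|^2.$$

Let $g(z)=M\sqrt{1+\|z\|^2}+2\|z\|^2$, and define
$$f(a,z)=\Phi_a(z)+g(z)-g(a)-\|z-a\|^2.\tag{18}$$
Outside a compact set independent of $M$, the Hessian of each section is positive. A large $M$ makes it positive on that compact set too. The function $g$ cancels in (A2) and (A3). Hence $f$ is $c_0$-admissible for an absolute $c_0$, and (i) holds.

**Step 4: testing an extension.** Let $\tilde f$ be a $K$-admissible extension. The rule "leave each vertex by the edge following the entry edge" permutes the directed edges of $V$. Start from a uniformly random directed edge and follow this rule. The resulting walk $(Z_t)$ is stationary, and $(Z_0,Z_1)$ has the same law as $(Z_1,Z_0)$.

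Let $m$ be the power of two in $[\ell/2,\ell)$. By the girth bound, the first $m$ steps project to a simple path in $\mathcal G$. Thus $\|Z_t-Z_0\|^2\le3t$ for $t\le m$.

Put $\mu_t=\mathbf E\tilde f(Z_0,Z_t)$. The symmetry of $(Z_0,Z_1)$ and (A3) give $\mu_1\le3K$. Condition (A2) gives $\mu_{2t}\le2\mu_t+6Kt$ for $2t\le m$. Therefore
$$\mu_m\le3Km(1+\log_2m).\tag{19}$$

On the other hand, every passage of the walk through a vertex of degree $3$ counts $+1$. So $0\le s(Z_0,Z_m)\le m$, and its mean is at least $(m-1)/2$ by Lemma 3.4(i). Hence
$$\mathbf E\Phi(Z_0,Z_m)\ge\tfrac{m-1}2\log(T/m)\gtrsim m\log\nu.\tag{20}$$

It remains to compare the two expectations. For $x\in V$, choose $\bar x\in S$ with $\|x-\bar x\|^2\le\log\nu$. Comparing both brackets with $\tilde f(\bar x,y)$ through (3), we get
$$\big|[\tilde f(\bar x,\bar y)+\tilde f(\bar y,y)]-[\tilde f(\bar x,x)+\tilde f(x,y)]\big|\lesssim K(\log\nu+\|x-y\|^2).$$
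By (17), the same estimate holds for $\Phi$ with $1$ in place of $K$. Take $(x,y)=(Z_0,Z_m)$ and average. The terms depending on one endpoint cancel by stationarity, as do the terms involving $g$ in (18). We obtain
$$|\mathbf E\Phi(Z_0,Z_m)-\mu_m|\lesssim(K+1)\log\nu.$$
Since $m\asymp\log\nu$, this estimate together with (19) and (20) proves (ii). ∎

Let $\kappa(n)$ be the infimum of the numbers $K$ such that every $1$-admissible family on a subset of $\mathbb R^n$ has a $K$-admissible extension. Define $\kappa'(N)$ in the same way for sets of at most $N$ points in arbitrary Hilbert spaces.

**Corollary 3.7.** *For large $n$ and $N$,*
$$\frac{\log n}{\log\log n}\lesssim\kappa(n)\lesssim\log n,\qquad\frac{\log\log N}{\log\log\log N}\lesssim\kappa'(N)\lesssim\log\log N.$$

*Proof.* The upper bounds follow from Theorem 3.3. For the lower bounds, use $f/c_0$ from Theorem 3.6. Take the largest even $\nu$ with $4\nu\le n$ in the first case, and with $(\nu+1)^{2\nu}\le N$ in the second. ∎

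**Corollary 3.8.** *There are a countable compact set $S\subset\ell_2$ and a strongly monotone $c_0$-admissible $f:S\times\ell_2\to\mathbb R$ that has no $K$-admissible extension for any $K$.*

*Proof.* Take examples $(S_j,f_j)$ from Theorem 3.6 with $\nu_j\to\infty$, in Euclidean spaces $E_j$. Translate them so that $0\in S_j$.

By (18), $f_j(0,z)-\|z\|^2$ is Lipschitz in $z$ and vanishes at $0$. Replacing $(S_j,f_j)$ by $(\lambda S_j,\ \lambda^2f_j(\cdot/\lambda,\cdot/\lambda))$ preserves all the conclusions of Theorem 3.6. With $\lambda$ small, we may thus assume
$$\operatorname{diam}S_j\le2^{-j},\qquad|f_j(0,z)|\le2^{-j}\|z\|+\|z\|^2.$$

In the Hilbert sum $\bigoplus_jE_j\cong\ell_2$, put $S=\bigcup_jS_j$ and $f(a,z)=\sum_jf_j(a_j,z_j)$. Each section is convex and bounded on bounded sets, hence continuous. Conditions (A2), (A3) and strong monotonicity add over the orthogonal summands. A $K$-admissible extension of $f$ would restrict to a $K$-admissible extension of every $f_j$, which is impossible. ∎

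## 4. Application to Variational Inequalities and Popov's Method

**Note.** Let $f(a,z)=\langle F(a),z-a\rangle$ with $F:S\to\mathbb H$. Then
$$f(a,z)-f(a,b)-f(b,z)=\langle F(a)-F(b),z-b\rangle.$$
Optimizing over $z$ shows that (A2) holds exactly when $F$ is $2c$-Lipschitz, and (A3) then follows. By Lemma 2.1, variational inequalities extend with no loss. This explains why the Lipschitz hypothesis on $\mathbb C$ in [17, Corollary 4.1] is enough to supply (1) on $\mathbb H$. Corollary 3.7 shows that smooth, strongly monotone families do not share this property.

For general sections we have the following replacement.

**Corollary 4.1.** *Let $\mathbb C\subset\mathbb H$ be nonempty, closed and convex.*

(i) *Suppose $\mathbb C$ has finite dimension $n$, and $f:\mathbb C\times\mathbb H\to\mathbb R$ is $c$-admissible and strongly pseudomonotone on $\mathbb C$. Then some $\tilde f$ satisfies conditions (C1)–(C3) of [17] with $c_1=c_2\lesssim c\log(n+2)$. It has the same equilibria on $\mathbb C$ as $f$, and the same runs of (2) whenever $y_0\in\mathbb C$.*

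(ii) *In any dimension, suppose a finite run of (2) uses $N$ sections, and these form a $c$-admissible family. Then it is also a run for a $K$-admissible bifunction on $\mathbb H\times\mathbb H$, with $K\lesssim c\log\log(N+16)$.*

*Proof.* Apply Theorem 3.3 with $S=\mathbb C$ in (i), and with $S$ the set of points whose sections are used in (ii). The sections entering (2) are unchanged on all of $\mathbb H$. So are their subgradients, the half-spaces and the minimizers.

In (i), strong pseudomonotonicity and the solution set depend only on the values on $\mathbb C\times\mathbb C$. Finally, continuous convex sections are subdifferentiable, as (C3) requires. ∎

## 5. Illustration

The following example shows that (A3) cannot be dropped from Theorem 3.3, or replaced by strong pseudomonotonicity on $S$.

**Example 5.1.** Let $S=\{0,1\}\subset\mathbb R$, and let $J\ge2$ be an integer. Put
$$f(0,z)=Jz_+,\qquad f(1,z)=z-1+(J(z-1)-1)_+.$$
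Condition (A1) holds. Since $f(0,1)=J$ and $f(1,0)=-1$, the family is strongly pseudomonotone with $\gamma=1$. Moreover,
$$f(0,z)\le f(0,1)+f(1,z)+2-z,\qquad f(1,z)\le f(1,0)+f(0,z)+z.$$
So (A2) holds with $c=2$, for every $J$.

Let $\tilde f$ be an extension satisfying (A1), and (A2) with constant $K$. Put $\alpha_k=\tilde f(k/J,(k+1)/J)$. Convexity and (A2) give
$$2\alpha_k\le\tilde f(k/J,(k+2)/J)\le\alpha_k+\alpha_{k+1}+2K/J^2.$$
Summing over $0\le k<J$ yields $\alpha_0-\alpha_J\le2K/J$. Since $\alpha_0=1$ and $\alpha_J=1/J$, we get $K\ge(J-1)/2$, which is unbounded in $J$.

## 6. Conclusion

Weakly monotone Lipschitz-type families of continuous convex sections extend, within their class, from every set of finite doubling dimension. The loss is at most logarithmic in that dimension, and this is optimal up to an iterated logarithm. In infinite dimensions an extension in the class may not exist.

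We have not closed the $\log\log n$ gap in Corollary 3.7, nor decided the case of infinite-dimensional convex $S$. The extension in Theorem 3.3 is weakly monotone, and we do not claim that it preserves monotonicity or pseudomonotonicity outside $S$.

## References

[1] S. Arora, B. Bollobás, L. Lovász and I. Tourlakis, Proving integrality gaps without knowing the linear program, *Theory of Computing* **2** (2006), 19–51.

[2] G. Arzhantseva, E. Guentner and J. Špakula, Coarse non-amenability and coarse embeddings, *Geometric and Functional Analysis* **22** (2012), 22–36.

[3] D. Azagra, E. Le Gruyer and C. Mudarra, Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces, *Journal of Functional Analysis* **274** (2018), 3003–3032.

[4] K. Ball, Markov chains, Riesz transforms and Lipschitz maps, *Geometric and Functional Analysis* **2** (1992), 137–172.

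[5] G. Bigi and M. Passacantando, Twelve monotonicity conditions arising from algorithms for equilibrium problems, *Optimization Methods and Software* **30** (2015), 323–337.

[6] R. Brooks, Some remarks on bounded cohomology, in *Riemann Surfaces and Related Topics*, Princeton University Press (1981), 53–63.

[7] K. Fan, I. Glicksberg and A. J. Hoffman, Systems of inequalities involving convex functions, *Proceedings of the American Mathematical Society* **8** (1957), 617–622.

[8] D. V. Hieu, Convergence analysis of a new algorithm for strongly pseudomontone equilibrium problems, *Numerical Algorithms* **77** (2018), 983–1001.

[9] W. B. Johnson, J. Lindenstrauss and G. Schechtman, Extensions of Lipschitz maps into Banach spaces, *Israel Journal of Mathematics* **54** (1986), 129–138.

[10] C. Kipnis and S. R. S. Varadhan, Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions, *Communications in Mathematical Physics* **104** (1986), 1–19.

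[11] M. D. Kirszbraun, Über die zusammenziehende und Lipschitzsche Transformationen, *Fundamenta Mathematicae* **22** (1934), 77–108. For Hilbert spaces: F. A. Valentine, *American Journal of Mathematics* **67** (1945), 83–93.

[12] J. R. Lee and A. Naor, Extending Lipschitz functions via random metric partitions, *Inventiones Mathematicae* **160** (2005), 59–95.

[13] G. Mastroeni, On auxiliary principle for equilibrium problems, in *Equilibrium Problems and Variational Models*, Kluwer (2003), 289–298.

[14] M. Ribe, Examples for the nonlocally convex three space problem, *Proceedings of the American Mathematical Society* **73** (1979), 351–355.

[15] D. Shepard, A two-dimensional interpolation function for irregularly-spaced data, *Proceedings of the 23rd ACM National Conference* (1968), 517–524.

[16] A. B. Taylor, J. M. Hendrickx and F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, *Mathematical Programming* **161** (2017), 307–345.

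[17] N. Wairojjana, H. ur Rehman, N. Pakkaranang and C. Khanpanuk, An accelerated Popov's subgradient extragradient method for strongly pseudomonotone equilibrium problems in a real Hilbert space with applications, *Communications in Mathematics and Applications* **11** (2020), 513–526.

[18] J. C. Wells, Differentiable functions on Banach spaces with Lipschitz derivatives, *Journal of Differential Geometry* **8** (1973), 135–152.
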